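\documentclass[11pt]{article}
\usepackage[letterpaper, margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amssymb, amsthm}
\usepackage{tcolorbox}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{thm-restate}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}

\newcommand{\cc}{{\scshape CongestedClique}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Lap}{\mathbf{L}}
\newcommand{\calT}{\mathcal{T}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\size}{\operatorname{size}}
\newcommand{\inn}{\operatorname{in}}
\newcommand{\out}{\operatorname{out}}

\title{Logarithmic-Time Approximate Sampling of Spanning Trees\\ with $m^{1+\varepsilon}$ Processors}
\author{Claude}
\date{Autonomous unpublished manuscript}

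\begin{document}
\maketitle

\begin{abstract}
We show that an approximately uniform spanning tree of a connected undirected graph with $n$ vertices and $m$ edges can be sampled in $O(\log n)$ time on an EREW PRAM with $O(mn^{\eps})$ processors. In the Massively Parallel Computation (MPC) model with $O(n^{\delta})$ words per machine, we obtain $O(\log n)$ rounds with $O(m\log^2 n+n^{1+\eps})$ total memory. The output is within total variation distance $n^{-c}$ of the target. Here $\eps,\delta,c>0$ are arbitrary constants, and polynomially bounded integer edge weights are allowed. The round complexity is optimal under the one-versus-two-cycles conjecture. The earlier logarithmic-time sampler writes down a random walk that covers the graph, which can take $\Theta(n^3)$ steps. The recent \cc{} samplers rely on machines that receive $\Omega(n)$ words per round.

Our main tool is an exact extension of the Aldous--Broder theorem. View the edges of a Schur complement as walks in the original graph, and sample a random spanning tree of the Schur complement. List its walks in order of subtree size, preceded by one fresh walk from each eliminated vertex. We prove that the last-exit edges of this list form a random spanning tree of the original graph. We combine this with a Markov chain that reduces the bias of a sampled Schur complement to $n^{-c}$ in a constant number of steps, and with a choice of terminals that keeps all walks short in weighted graphs. The algorithm solves no linear systems and multiplies no matrices.
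\end{abstract}

\section{Introduction}
Random spanning trees connect combinatorics, electrical networks and random walks, and they are used in graph sparsification \cite{KS18} and in approximation algorithms for the traveling salesperson problem \cite{KKO21}. Aldous \cite{Ald90} and Broder \cite{Bro89} showed how to read a random spanning tree off a random walk that covers the graph. Such a walk may need $\Theta(mn)$ steps. A long line of work, including \cite{Wil96,KM09,DPPR17}, led to sequential samplers that run in almost-linear time \cite{Sch18} and, with inverse polynomial error, in nearly linear time \cite{ALOVV21}.

Much less is known in parallel. Teng \cite{Ten95} showed that the covering walk can be generated in $O(\log n)$ time on a PRAM, but the number of processors is a large polynomial. Pemmaraju, Roy, and Sobel \cite{PRS25} asked how to implement the Aldous--Broder algorithm when there is not enough bandwidth to write the walk down. Using Schur complements, they gave the first $o(n)$-round sampler in the \cc{} model. Anari and Haqi \cite{AH26} reduced the number of rounds to polylogarithmic. Both algorithms collect $\Omega(n)$ words at a leader machine, which does the central part of the sampling sequentially.

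Pemmaraju, Roy, and Sobel name the MPC model as one in which the problem remains open. In the strongly sublinear regime of that model, a machine holds only $n^{\delta}$ words, so no leader can see even a constant fraction of the tree. An arbitrary spanning tree can be found there in $O(\log n)$ rounds, and this is conjectured to be optimal. We show that a random spanning tree can be sampled within the same bound, with total memory close to the size of the input.

\subsection{Preliminaries}
Graphs are undirected and loopless, and may have parallel edges. The input has $n$ vertices and $m$ edges, and we assume that $n$ is sufficiently large. The graphs that arise during the recursion have $N\le n$ vertices and $M$ edges. For a connected graph $G=(V,E,w)$ with positive weights, $\mu_G$ is the distribution on spanning trees with $\mu_G(T)\propto\prod_{e\in T}w(e)$.

We write $\deg(v)$ for the number of edges at $v$ and $w(v)$ for their total weight, and we set $\vol(G)=\sum_v w(v)$. The total weight of the edges leaving a vertex set $C$ is $w(\partial C)$. A \emph{step} is an edge together with a direction. The random walk takes a step $e$ out of $v$ with probability $p(e)=w(e)/w(v)$. For any collection of steps, $p(\cdot)$ is the product of these probabilities, with multiplicity. The Laplacian is $\Lap_G$. Effective resistance is written $R_G(u,v)$, or $R_G(e)$ for the ends of an edge $e$, and $R_{\max}(G)$ is its maximum over all pairs. A probability is \emph{negligible} if it is at most $\exp(-n^{\Omega(1)})$.

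\subsection{Our Results}

\paragraph{Main Result: Sampling Random Spanning Trees in Logarithmic Time}
Our algorithms always respect their time and memory bounds. They may abort, and the probability of doing so is included in the total variation distance.

\begin{restatable}{theorem}{mainresult}\label{thm:pram}
Fix constants $\eps,\beta,c>0$. Let $G$ be a connected graph with $n$ vertices, $m$ edges, and positive integer weights summing to at most $n^{\beta}$. A randomized EREW PRAM with $O(mn^{\eps})$ processors and memory cells can sample from a distribution within total variation distance $n^{-c}$ of $\mu_G$ in $O(\log n)$ time.
\end{restatable}

We know of no published sampler with $m^{1+\eps}$ work and even polylogarithmic depth. Ours consists of a constant number of stages of sorting, prefix sums, list ranking and connected components.

\paragraph{Conditionally Optimal Round Complexity in Sublinear MPC}
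Simulating Theorem~\ref{thm:pram} gives an $O(\log n)$-round MPC algorithm. One more sparsification step makes the total memory nearly linear whenever $m\ge n^{1+\eps}$.

\begin{restatable}{theorem}{mpcresult}\label{thm:mpc}
Fix constants $\eps,\beta,c>0$ and $0<\delta<1$, and let $G$ be as in Theorem~\ref{thm:pram}. In the MPC model with $O(n^{\delta})$ words per machine and $O(m\log^2n+n^{1+\eps})$ words in total, one can sample from a distribution within total variation distance $n^{-c}$ of $\mu_G$ in $O(\log n)$ rounds.
\end{restatable}

\paragraph{Remark.} Under the one-versus-two-cycles conjecture, $\Omega(\log n)$ rounds are necessary. This holds even for unweighted graphs, error $1/10$, and any polynomial total memory. The short reduction is in the \hyperref[sec:lower]{Appendix}.

\subsection{Overview of Our Algorithm and Key Techniques}

\paragraph{A First Attempt.}
Choose a set $S$ of \emph{terminals} that random walks hit quickly. The Schur complement of $G$ onto $S$ can be viewed as a graph $H$ whose edges are \emph{excursions}, that is, walks from one terminal to another. It is natural to sample a spanning tree of $H$ recursively and then turn it into a spanning tree of $G$. This plan has three bottlenecks.

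\begin{description}
\item[Bottleneck 1:] A tree of $H$ seems to carry too little information. In \cite{PRS25} the Schur complement supplies the tree edges of the terminals only. The edge of an eliminated vertex depends on the order in which the covering walk makes its excursions, and most of those excursions are not in the tree.
\item[Bottleneck 2:] We cannot afford to compute $H$. A sample of excursions approximates its Laplacian, but this does not preserve the tree distribution. The sparsifiers known to preserve it need about $|S|^{3/2}$ edges, even for constant error \cite{DPPR17}.
\item[Bottleneck 3:] Schur complements are weighted, and a weighted walk can stay on a few vertices for a very long time. As noted in \cite{PRS25}, the Barnes--Feige bound \cite{BF96} on the number of distinct vertices visited does not apply.
\end{description}

\paragraph{Lifting by Subtree Size.}
We show that the true order of the excursions is not needed. Take one fresh walk from each non-terminal to $S$. After these, list the excursions of the tree in increasing order of the size of the subtree below them. Each vertex other than the root keeps the last step that leaves it. The result has distribution exactly $\mu_G$ (Lemma~\ref{lem:lift}). Given the walks, this rule needs only an Euler tour and sorting.

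\paragraph{Removing the Bias in Constantly Many Steps.}
We repeatedly add a fresh sample of excursions to the current tree of $H$ and draw a new tree from the union. This is the Markov chain used in \cite{ALV22,AH26}. If we oversample by a factor $K$, each step contracts the distance between two copies of the chain by a factor $O(1/K)$ (Lemma~\ref{lem:chain}). When $K$ is a small power of $n$, constantly many recursive calls suffice.

\paragraph{Shrinking the Volume.}
We measure progress by total weight, not by the number of vertices. Every cluster that traps the walk receives a terminal. There may be many such terminals, but they have little weight in $H$, because excursions that return to their starting terminal are not edges of $H$. For $k$ a small power of $n$, the volume drops by a factor $\Omega(k)$ while the walks have length $k^{O(1)}$ (Lemma~\ref{lem:terminals}). So the recursion has constant depth.

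Each sampled excursion is a single edge at the next level. The cost $k^{O(1)}$ of a walk therefore does not compound from level to level. Only the oversampling factor $K$ does, and we choose $K$ after the depth is fixed.

\begin{tcolorbox}[title=Outline 1. One level of the algorithm,colback=white,colframe=black]
\begin{enumerate}
\item Choose the terminals $S$, and set $\calT=\emptyset$.
\item Repeat a constant number of times:
\begin{enumerate}
\item sample $O(K)$ excursions per edge of $G$;
\item recursively sample a spanning tree of the graph formed by these excursions and $\calT$, and make it the new $\calT$.
\end{enumerate}
\item Lift $\calT$ to a spanning tree of $G$.
\end{enumerate}
\end{tcolorbox}

\subsection{Barriers to Further Improvements}
\begin{description}
\item[Direction 1:] \textbf{Nearly linear work.} The constant in our $O(\log n)$ bound is $\exp(O(\eps^{-1}\log\eps^{-1}))$ for fixed $\beta$ and $c$. With polylogarithmic $k$ and $K$, neither the depth of the recursion nor its branching would be constant.
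\item[Direction 2:] \textbf{Exact sampling.} The lifting step is exact, but the Markov chain is stopped after a fixed number of steps. Our coupling is used only in the analysis, so it does not give a way to couple from the past.
\item[Direction 3:] \textbf{Directed graphs.} The bijection behind the lifting step does not use reversibility. The contraction of the Markov chain, however, relies on negative association and on spectral approximation of undirected Laplacians.
\end{description}

\subsection{Other Related Work}
Anari, Hu, Saberi, and Schild \cite{AHSS21} showed that weighted arborescences can be sampled in RNC, and \cite{AHLVXY23} gives RNC samplers for determinantal distributions. Both rely on dense linear algebra.

The proof of our lifting lemma follows the pattern of the BEST theorem for Eulerian tours. It is closest to the bijection of Bidkhori and Kishore \cite{BK11} for Knuth's count of the spanning trees of a directed line graph \cite{Knu67}. That bijection also removes leaves in a fixed order and reads a tree from the last entries of lists. Its lists have prescribed lengths. Ours have random lengths, and the fresh walks are what make the total weight of the other entries independent of the tree. With a single terminal, the lemma is essentially the coupling-from-the-past form of the Aldous--Broder algorithm \cite{PW98}. Cao \cite{Cao22} proved a related statement for a single loop-erased path.

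The way we sample one excursion is from \cite{DPPR17,DGGP19}. The way we generate many independent walks adapts the stationary budgets of \L\k{a}cki, Mitrovi\'c, Onak, and Sankowski \cite{LMOS20}. Anari, Liu, and Vuong \cite{ALV22} proved by entropy methods that the Markov chain above mixes in polylogarithmically many steps with far less oversampling than we use.

\subsection{PRAM and MPC Models}
A word has $O(\log n)$ bits. In the EREW PRAM, processors work synchronously on a shared memory, and no two access the same cell at once. Arithmetic on words and drawing a random word take unit time.

\begin{fact}[\cite{Col88,TV85,CHL01}; see also \cite{JaJ92}]\label{fact:pram}
On inputs of size $n^{O(1)}$, an EREW PRAM with linearly many processors can do each of the following in $O(\log n)$ time: sort, compute prefix sums, rank linked lists, root a tree and compute its subtree sizes, and compute connected components.
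\end{fact}

With sorting and prefix sums we can also group records by a key, compute the sum or minimum of each group, and deliver the result to the members of the group.

In the MPC model \cite{KSV10}, the input is spread over machines with $O(n^\delta)$ words each. In one round every machine computes locally and then sends and receives $O(n^\delta)$ words. The output is also spread over the machines. Sorting and prefix sums take $O(1)$ rounds with linear total memory, and so does simulating one step of an EREW PRAM \cite{KSV10,GSZ11}.

\subsection{Schur Complement and Excursion Graphs}
Let $G=(V,E,w)$ be connected, and let $S\subseteq V$ be a nonempty set of terminals.

\begin{definition}[Excursion Graph]
An \emph{excursion} is a walk $\gamma=(x_0,e_1,x_1,\dots,e_\ell,x_\ell)$ whose ends $x_0,x_\ell$ are distinct terminals and whose other vertices are non-terminals. Its weight is
\[
w(\gamma)=\frac{\prod_{i=1}^{\ell}w(e_i)}{\prod_{i=1}^{\ell-1}w(x_i)}=w(x_0)\,p(\gamma),
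\]
which does not change under reversal. The \emph{excursion graph} $H$ has vertex set $S$ and one edge of weight $w(\gamma)$ between $x_0$ and $x_\ell$ for each excursion, taken up to reversal.
\end{definition}

The graph $H$ may have countably many edges, but their total weight is finite, so $\mu_H$ is well defined. Merging parallel edges gives the Schur complement of $G$ onto $S$ \cite{DGGP19}. We write $w_H(s)$ for the weighted degree of $s$ in $H$.

\begin{fact}[see \cite{LP16,DGGP19}]\label{fact:electric}\leavevmode
\begin{enumerate}
\item[(a)] Effective resistance is a metric. Also $R_G(e)\le 1/w(e)$, and $R_G(u,v)\ge1/w(u)$ for $u\ne v$. An edge $e$ lies in a sample of $\mu_G$ with probability $w(e)R_G(e)$.
\item[(b)] $R_H=R_G$ on pairs of terminals. The degree $w_H(s)$ is the effective conductance in $G$ between $s$ and $S\setminus\{s\}$. Hence $w_H(s)\le w(\partial C)$ whenever $C\cap S=\{s\}$.
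\item[(c)] If $v\in A\subsetneq V$, then from any start the expected number of visits to $v$ before leaving $A$ is at most $w(v)R_G(v,V\setminus A)$.
\end{enumerate}
\end{fact}

We need two more standard results. The first follows from the negative association of spanning trees together with Strassen's theorem on stochastic domination.

\begin{fact}[\cite{FM92}; see \cite{LP16}]\label{fact:cover}
Let $U$ be a finite connected graph and let $f$ be an additional edge. A sample $T$ of $\mu_{U+f}$ conditioned on $f\in T$ can be coupled with a sample $T'$ of $\mu_U$ so that $T\setminus\{f\}\subseteq T'$.
\end{fact}

\begin{fact}[Matrix Chernoff Bound \cite{Tro12}]\label{fact:chernoff}
Let $Y$ be a sum of independent positive semidefinite matrices of dimension at most $N$, each of norm at most $1/K$. If $\E Y=I$, then $\frac12I\preceq Y\preceq2I$ with probability at least $1-2Ne^{-K/8}$.
\end{fact}

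\section{Sampling Spanning Trees in Logarithmic Time}
We may assume $\eps\le1$. Set
\[
\eta=\frac{\eps}{60},\qquad k=\lceil n^{\eta}\rceil,\qquad L=8k^{13},\qquad D=\Big\lceil\frac{\beta+2}{\eta}\Big\rceil,\qquad J=\Big\lceil\frac{(c+2)D}{\eta}\Big\rceil,
\]
and let $K$ be the least power of two that is at least $n^{\eta/D}$. The constants $D$ and $J$ are the depth and the branching of the recursion, and $L$ bounds the length of a walk.

In this section $G$ is the current instance, with $N$ vertices and $M$ edges. For now we assume that its weights have binary expansions of $O(\log n)$ bits and that random choices are made exactly. Section~\ref{sec:precision} justifies both assumptions.

\subsection{Lifting a Tree of Excursions}
Fix a root $r\in S$ and a linear order on $V$.

\begin{algorithm}[H]
\caption{\textsc{Lift}$(G,S,\calT)$, where $\calT$ is a spanning tree of $H$}\label{alg:lift}
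\begin{algorithmic}[1]
\State Root $\calT$ at $r$. For each terminal $a\ne r$, let $\gamma_a$ be the excursion from $a$ to its parent, and let $\size(a)\ge1$ be the number of vertices in the subtree of $a$.
\State For each non-terminal $v$, let $\gamma_v$ be an independent random walk from $v$, stopped at $S$, and let $\size(v)=0$.
\State List the steps of the walks $\gamma_x$, one walk after another, in increasing lexicographic order of $(\size(x),x)$.
\State For each $v\ne r$, let $e_v$ be the last step out of $v$ in the list. \Return $\{e_v:v\ne r\}$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:lift}
For every connected weighted graph $G$ and every nonempty $S$, if $\calT$ has distribution $\mu_H$, then \textsc{Lift}$(G,S,\calT)$ has distribution $\mu_G$.
\end{lemma}

\begin{proof}
A \emph{family} $\gamma=(\gamma_x)_{x\ne r}$ consists of one walk from each $x\neq r$, stopped at its first visit to $S$ after time zero. The family is \emph{acyclic} if the walks of the terminals form a spanning tree of $H$ directed toward $r$. Since $w(\gamma_a)=w(a)p(\gamma_a)$, Steps 1 and 2 produce each acyclic family with probability proportional to $p(\gamma)$.

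A \emph{table} assigns to each $v\ne r$ a finite list of steps out of $v$. Let $\out(v)$ be the length of this list, with $\out(r)=0$. Let $\inn(v)$ be the number of entries of the table that point to $v$. The table is \emph{valid} if
\begin{enumerate}
\item[(i)] $\out(a)=1$ for each terminal $a\ne r$, and $\out(v)=\inn(v)+1$ for each non-terminal $v$; and
\item[(ii)] the last entries of the lists form a spanning tree of $G$ directed toward $r$.
\end{enumerate}
For an acyclic family $\gamma$, let $\sigma(\gamma)$ be the table that lists the steps out of each vertex in the order of Step 3. Clearly $p(\sigma(\gamma))=p(\gamma)$. We show that $\sigma$ is a bijection from acyclic families to valid tables, and then we sum over tables.

\medskip\noindent\textbf{The table $\sigma(\gamma)$ is valid.}
Condition (i) is immediate. For (ii), suppose $e_v$ points to $u\ne r$. If $u$ is a non-terminal, the next step of the same walk leaves $u$. If $u$ is a terminal, the walk containing $e_v$ belongs to a non-terminal or to a child of $u$, so $\gamma_u$ comes later. In both cases $e_u$ comes after $e_v$. Following last entries therefore never closes a cycle, and so it leads to $r$.

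\medskip\noindent\textbf{A decoder.}
Given a valid table, set $z(a)=1$ for terminals and $z(v)=0$ for non-terminals. To \emph{launch} a vertex $x$, walk from $x$ by repeatedly taking and deleting the first remaining entry of the current vertex. Stop on arriving at a terminal $b$, and add $z(x)$ to $z(b)$. An unlaunched vertex $x\ne r$ is \emph{ready} if it is a non-terminal or if no remaining entry points to it. While some vertex is ready, the decoder launches the ready vertex with the least key $(z(x),x)$.

Between launches, the remaining table has $\out(v)-\inn(v)=1$ at unlaunched non-terminals and $\out(v)-\inn(v)=0$ at launched ones. So a walk standing at a non-terminal always finds an entry. The single entry of a terminal is used only when that terminal is launched. Hence every launch is completed.

\medskip\noindent\textbf{The map $\sigma$ is injective.}
We claim that the decoder, run on $\sigma(\gamma)$, produces the walks of $\gamma$ in the order of Step 3, with $z(x)=\size(x)$ when $x$ is launched. Suppose this holds so far. The remaining table consists of the steps of the remaining walks. A ready terminal has no unlaunched child, so every ready vertex $y$ has $z(y)=\size(y)$. Let $x$ be the next vertex in the order of Step 3. If $x$ is a terminal, all walks that end at $x$ come earlier in that order. So in either case $x$ is ready. It has the least key, and its launch traces $\gamma_x$. This proves the claim.

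\medskip\noindent\textbf{The map $\sigma$ is surjective.}
Run the decoder on any valid table, and consider the entries that remain when it halts. All non-terminals have been launched, so they have $\inn=\out$. An unlaunched terminal other than $r$ is not ready, so it has $\inn\ge1=\out$. Every other terminal has $\inn\ge0=\out$. The sums of $\inn$ and $\out$ over all vertices are equal, so $\inn=\out$ everywhere. If some list is nonempty, then its last entry remains, and the vertex it points to also has a nonempty list. By (ii) this propagates to $r$, which contradicts $\out(r)=0$. So the table is exhausted and every $x\ne r$ has been launched.

Let $\gamma$ be the resulting family. A walk that ends at a terminal $b\ne r$ is completed before $b$ becomes ready. So $\gamma$ is acyclic, and $z(x)=\size(x)$ when $x$ is launched. Launching $x$ does not change the key of any ready vertex. It can make only the endpoint $b$ ready, and then $z(b)>z(x)$. So vertices are launched in increasing order of $(\size(x),x)$, and the table equals $\sigma(\gamma)$.

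\medskip\noindent\textbf{Summing over tables.}
For $g:V\setminus S\to\mathbb{Z}_{\ge0}$, consider the tables whose lists at terminals are empty and which satisfy $\out(v)-\inn(v)=g(v)$ at every non-terminal. Let $Z(g)$ be the sum of $p$ over these tables.

Suppose $g(v)\ge1$. As above, a walk launched from $v$ always finds an entry, so it reaches $S$. What remains is a table for $g-\mathbf{1}_v$. Conversely, the steps of any walk from $v$ stopped at $S$ can be prepended to the lists of any table for $g-\mathbf{1}_v$. These operations are inverse to each other, and the walks from $v$ have total probability $1$. Therefore $Z(g)=Z(g-\mathbf{1}_v)$, and by induction $Z(g)=Z(0)$.

Now fix a spanning tree $T$ directed toward $r$, and let $g_T(v)\geq 0$ be the number of children of $v$ in $T$. Deleting last entries is a bijection from the valid tables whose last entries form $T$ to the tables counted by $Z(g_T)$. So the probability of returning $T$ is proportional to
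\[
p(T)\,Z(g_T)=\frac{Z(0)}{\prod_{v\ne r}w(v)}\prod_{e\in T}w(e).
\]
Here $Z(0)\ge1$ because of the empty table, and $Z(0)<\infty$ because the families have total weight at most $1$. The distribution is therefore $\mu_G$.
\end{proof}

\subsection{Sampling a Tree from Sampled Edges}\label{sec:chain}
In this subsection, $H$ is any connected graph with $N\ge2$ vertices and countably many edges of finite total weight, and $K\ge8$ and $J\geq 1$ are arbitrary. Suppose that each edge $f$ has a number
\begin{equation}\label{eq:lambda}
\lambda(f)\ge K\,R_H(f).
\end{equation}
Suppose also that, for some integer $q$, a \emph{trial} returns each edge $f$ with probability $w(f)\lambda(f)/q$ and otherwise returns nothing. A \emph{batch} $\Pi$ is the multiset of edges returned by $q$ independent trials. We regard a multiset of edges as a graph in which each copy of $f$ has weight $1/\lambda(f)$. A batch is \emph{good} if $\frac12\Lap_H\preceq\Lap_\Pi\preceq2\Lap_H$.

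Start with $\calT_0=\emptyset$. In step $i$, draw a fresh batch $\Pi_i$, form the multiset union $U_i=\Pi_i+\calT_{i-1}$, and draw $\calT_i$ from $\mu_{U_i}$. We regard $\calT_i$ as a spanning tree of $H$. If $U_i$ is disconnected, let $\calT_i$ be an arbitrary spanning tree of $H$.

\begin{lemma}\label{lem:chain}
A batch is good with probability at least $1-2Ne^{-K/8}$. The total variation distance between the distribution of $\calT_J$ and $\mu_H$ is at most $N(4/K)^J+8N^2e^{-K/8}$.
\end{lemma}

\begin{proof}
We have $\E\Lap_\Pi=\Lap_H$. Multiply on both sides by $\Lap_H^{-1/2}$, working on the space orthogonal to the all-ones vector. A trial that returns $f$ then contributes a matrix of norm $R_H(f)/\lambda(f)\le1/K$. The first claim follows from Fact~\ref{fact:chernoff}.

Next we show that $\mu_H$ is stationary. Let $\calT$ have distribution $\mu_H$, and condition on $U=\Pi+\calT$ having $u_f$ copies of each edge $f$. All spanning trees have the same number of edges. By the multinomial formula, the conditional probability that $\calT=T$ is therefore proportional to
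\[
\prod_{f\in T}w(f)\cdot\prod_{f}\frac{(w(f)\lambda(f))^{u_f-\mathbf{1}[f\in T]}}{(u_f-\mathbf{1}[f\in T])!}
\;\propto\;\prod_{f\in T}\frac{u_f}{\lambda(f)} .
\]
This is the distribution $\mu_U$. So a step of the chain redraws $\calT$ from its conditional distribution given $U$, which preserves $\mu_H$.

Finally we show contraction. Measure the distance between two edge sets by the size of their symmetric difference. Let $\Pi$ be good, let $U\supseteq\Pi$, and add to $U$ a new copy of an edge $f$. By Fact~\ref{fact:electric}(a), this copy lies in a sample of $\mu_{U+f}$ with probability at most $2R_H(f)/\lambda(f)\le2/K$. Conditioned on its absence, the sample has distribution $\mu_U$. Conditioned on its presence, Fact~\ref{fact:cover} couples the sample with $\mu_U$ at distance at most $2$. So $\mu_U$ and $\mu_{U+f}$ have a coupling with expected distance at most $4/K$.

If $\calT$ and $\calT'$ are at distance $d$, then $\Pi+\calT$ can be turned into $\Pi+\calT'$ by $d$ single insertions and deletions that leave $\Pi$ intact. Composing the couplings gives expected distance at most $4d/K$ after one step.

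Run the chain together with a stationary copy, using the same batches, and let $d_i$ be their expected distance after $i$ steps. The distance never exceeds $2N$. Hence $d_0\le N$ and
\[
d_i\le\frac4K\,d_{i-1}+2N\cdot2Ne^{-K/8}.
\]
Since $4/K\le1/2$, we get $d_J\le N(4/K)^J+8N^2e^{-K/8}$. The two copies differ with probability at most $d_J$.
\end{proof}

\subsection{Choosing the Terminals}\label{sec:terminals}
The terminal set is $S=S_1\cup S_2\cup S_3$, defined as follows.

\medskip\noindent\textbf{Light vertices.} Let $S_1$ consist of the vertices with $w(v)<\deg(v)\vol(G)/(2Mk)$.

\medskip\noindent\textbf{Random vertices.} Let $S_2$ contain each vertex independently with probability $1/k$, conditioned on $\sum_{v\in S_2}w(v)\le2\vol(G)/k$. The condition has probability at least $1/2$ by Markov's inequality. We draw $k$ candidate sets in parallel and take the first that satisfies it, aborting if there is none.

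\medskip\noindent\textbf{Traps.} Let $\theta(v)$ be $w(v)/k^6$ rounded down to a power of two. Let $C_v$ be the component of $v$ in the graph that joins two vertices when the edges between them have total weight at least $\theta(v)$. Any two of the sets $C_v$ are nested or disjoint. Call $v$ \emph{trapped} if
\[
C_v\cap(S_1\cup S_2)=\emptyset\qquad\text{and}\qquad w(\partial C_v)\le w(v)/k .
\]
Let $S_3$ consist of the trapped vertices $v$ that have the least key $(|C_u|,u)$ among the trapped vertices $u\in C_v$.

\medskip
There are $O(\log n)$ possible thresholds, and we treat them in parallel. By Fact~\ref{fact:pram}, computing $S$ takes $O(\log n)$ time with $O(Mk)$ processors.

\begin{lemma}\label{lem:terminals}
The excursion graph satisfies $\vol(H)\le4\vol(G)/k$. Except with negligible probability over the choice of $S$, a random walk from any vertex hits $S$ within $L$ steps with probability at least $1-2^{-k}$.
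\end{lemma}

\begin{proof}
We begin with two properties of $S_3$.

First, \emph{if $v$ is trapped, then $C_v$ meets $S_3$.} Let $u$ have the least key among the trapped vertices of $C_v$. Then $|C_u|\le|C_v|$, so $C_u\subseteq C_v$, and therefore $u\in S_3$.

Second, \emph{if $v\in S_3$, then $C_v\cap S=\{v\}$.} The set $C_v$ avoids $S_1\cup S_2$. If $u\in C_v\cap S_3$, then $|C_v|\le|C_u|$, so $v\in C_u$. Each of $u$ and $v$ then has a key no larger than the other's, so $u=v$.

\medskip\noindent\textbf{Volume.}
By Fact~\ref{fact:electric}(b), $w_H(v)\le w(v)$ for every terminal, and $w_H(v)\le w(\partial C_v)\le w(v)/k$ for $v\in S_3$. So $S_1$, $S_2$ and $S_3$ contribute at most $\vol(G)/k$, $2\vol(G)/k$ and $\vol(G)/k$ to $\vol(H)$, respectively.

\medskip\noindent\textbf{Leaving a small set.}
Let $A$ be a set of at most $k^2$ non-terminals, and let $v\in A$. Contract $V\setminus A$ to one vertex and merge parallel edges. We claim that $v$ is joined to $V\setminus A$ by a path of at most $k^2$ edges, each of weight at least $\theta(v)$.

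This is clear if $C_v\not\subseteq A$. Otherwise $C_v$ contains no terminal. By the first property $v$ is not trapped, so $w(\partial C_v)>w(v)/k$. There are at most $k^4$ pairs with one vertex in $C_v$ and the other in $A\setminus C_v$, and each pair carries weight less than $\theta(v)$. Together they carry at most $w(v)/k^2\le w(v)/(2k)$. So weight at least $w(v)/(2k)$ joins $C_v$ to $V\setminus A$, which in particular is nonempty. Some vertex of $C_v$ carries at least $w(v)/(2k^3)\ge\theta(v)$ of this weight. This proves the claim.

It follows that $R_G(v,V\setminus A)\le k^2/\theta(v)\le2k^8/w(v)$. Summing Fact~\ref{fact:electric}(c) over $v\in A$, the expected time to leave $A$ is at most $2k^{10}$ from any start.

\medskip\noindent\textbf{Hitting $S$.}
Apply this bound to the set of visited vertices each time the walk finds a new vertex. In expected time at most $2k^{12}$, the walk hits $S$ or visits $k^2$ distinct vertices. So it does one of the two within $8k^{12}$ steps with probability at least $3/4$.

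Let $\pi(v)$ be the probability, given $S_2$, that a walk from $v$ visits $k^2$ distinct vertices before it meets $S_2$. A fixed set of $k^2$ vertices avoids $S_2$ with probability at most $2(1-1/k)^{k^2}\le2e^{-k}$, so $\E\pi(v)\le2e^{-k}$. Hence $\pi(v)\le1/4$ for all $v$, except with probability $8ne^{-k}$. In that case a walk from any vertex hits $S$ within $8k^{12}$ steps with probability at least $1/2$. Repeating this $k$ times proves the lemma.
\end{proof}

\subsection{Generating Independent Walks}
We need many independent walks, and we cannot afford to sort once per step, or even once per doubling. We therefore match arriving steps to departing steps for all times at once, whether or not a walk will use them.

\begin{lemma}\label{lem:walks}
Suppose that $S$ has the hitting property of Lemma~\ref{lem:terminals}, and that at most $L^3\deg(v)$ walks are requested from each non-terminal $v$. Independent random walks stopped at $S$, one for each request, can be generated with negligible total variation error in $O(\log n)$ time with $O(MkL^4)$ processors.
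\end{lemma}

\begin{proof}
Let $B=2MkL^3/\vol(G)$. A non-terminal is not in $S_1$, so it satisfies $Bw(v)\ge L^3\deg(v)\ge L^3$. For each non-terminal $v$ and each layer $i=0,\dots,L-1$, create
\[
b_i(v)=\lceil(1+i/L)Bw(v)\rceil
\]
\emph{slots}. Each slot holds an independent random step out of $v$. There are $O(LB\vol(G))=O(MkL^4)$ slots. To draw their steps, we sort random numbers together with the prefix sums of the edge weights at each vertex.

Assign the requests at $v$ to distinct slots of $v$ in layer $0$. For $i<L-1$, link the $j$-th slot of layer $i$ whose step points to a non-terminal $v$ to the $j$-th slot of $v$ in layer $i+1$. A single sort finds the links of all layers. The links form disjoint lists, and list ranking gives the walk of each request. We abort if some layer has too few slots, or if a requested walk has not reached $S$ after $L$ steps.

By reversibility, the expected number of slots of layer $i$ that point to $v$ is at most $(1+i/L+L^{-3})Bw(v)$. This is at most $3Bw(v)$, and it is smaller than $b_{i+1}(v)$ by at least $Bw(v)/(2L)$. By the Chernoff bound, $v$ has too few slots in layer $i+1$ with probability $\exp(-\Omega(Bw(v)/L^2))\le\exp(-\Omega(L))$.

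Now imagine that extra slots and layers are created whenever they are needed. The slot that a walk uses in layer $i$ is determined by the earlier layers, and different walks use different slots. So in this imagined process the walks are independent random walks. The actual process agrees with it unless it aborts. By a union bound, this has negligible probability.
\end{proof}

\subsection{Sampling Excursions}\label{sec:trials}
We now implement the trials of Section~\ref{sec:chain} for the excursion graph. Let $\rho(e)$ be $1/w(e)$ rounded up to a power of two. For an excursion $\gamma$ with edges $e_1,\dots,e_\ell$, let $\rho(\gamma)=\sum_i\rho(e_i)$, and let $\bar\rho(\gamma)$ be $\rho(\gamma)$ rounded down to a power of two. Set
\[
\lambda(\gamma)=2K\bar\rho(\gamma),\qquad q=4KM.
\]

\begin{algorithm}[H]
\caption{One trial}\label{alg:trial}
\begin{algorithmic}[1]
\State Choose an edge $e$ of $G$ uniformly. With probability $1-w(e)\rho(e)/2$, return nothing.
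\State From each end of $e$, run an independent random walk stopped at $S$. The walk is empty if that end is a terminal.
\State If the two walks end at the same terminal, return nothing. Otherwise join them through $e$ to form an excursion $\gamma$.
\State Return $\gamma$ with probability $\bar\rho(\gamma)/\rho(\gamma)$, and otherwise return nothing.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:trial}
The numbers $\lambda(\gamma)$ satisfy \eqref{eq:lambda}, and a trial returns $\gamma$ with probability $w(\gamma)\lambda(\gamma)/q$. If $S$ has the hitting property of Lemma~\ref{lem:terminals}, a batch can be generated with negligible error in $O(\log n)$ time with $O(MkL^4)$ processors.
\end{lemma}

\begin{proof}
By Fact~\ref{fact:electric}, $R_H(\gamma)\le\sum_iR_G(e_i)\le\rho(\gamma)\le\lambda(\gamma)/K$.

The excursion $\gamma$ can be formed in one way for each position $i$ of the chosen edge in it. Given $e=e_i$, the two walks are the required ones with probability $w(\gamma)/w(e_i)$. So $\gamma$ is returned with probability
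\[
\sum_{i=1}^{\ell}\frac1M\cdot\frac{w(e_i)\rho(e_i)}{2}\cdot\frac{w(\gamma)}{w(e_i)}\cdot\frac{\bar\rho(\gamma)}{\rho(\gamma)}=\frac{w(\gamma)\bar\rho(\gamma)}{2M}=\frac{w(\gamma)\lambda(\gamma)}{q}.
\]

The number of walks that a batch requests from $v$ is binomial with mean at most $4K\deg(v)$. It exceeds $L^3\deg(v)$ with negligible probability, and in that case we abort. Otherwise Lemma~\ref{lem:walks} applies.
\end{proof}

\subsection{Analysis}
The complete algorithm is \textsc{Sample}$(G,0)$.

\begin{algorithm}[H]
\caption{\textsc{Sample}$(G,j)$}\label{alg:main}
\begin{algorithmic}[1]
\State Abort if $j=D$ or if $G$ is disconnected.
\State Choose $S$ as in Section~\ref{sec:terminals}, and abort if it is empty. Set $\calT=\emptyset$.
\If{$|S|\ge2$}
\For{$i=1,\dots,J$}
\State Generate a batch $\Pi$ of excursions as in Section~\ref{sec:trials}.
\State Let $U=\Pi+\calT$, a graph on $S$ in which each $\gamma$ is one edge of weight $1/\lambda(\gamma)$.
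\State $\calT\gets\textsc{Sample}(U,j+1)$.
\EndFor
\EndIf
\State \Return \textsc{Lift}$(G,S,\calT)$, using Lemma~\ref{lem:walks} for the fresh walks.
\end{algorithmic}
\end{algorithm}

A recursive call sees only the ends, the weight and an identifier of each excursion. The caller keeps the walks themselves.

\begin{lemma}\label{lem:correct}
On the input graph, the output of \textsc{Sample}$(G,0)$ is within total variation distance $O(n^{-c-1})$ of $\mu_G$.
\end{lemma}

\begin{proof}
Let $\Psi(G)=\vol(G)R_{\max}(G)$. Call an instance \emph{$j$-admissible} if it is connected, has between $2$ and $n$ vertices, and satisfies
\[
\Psi(G)\le2n^{\beta+1}(24/k)^j .
\]
The input is $0$-admissible. By Fact~\ref{fact:electric}(a), every connected graph with at least two vertices has $\Psi\ge1$. Since $k^D\ge n^{\beta+2}$, no instance is $D$-admissible.

Let $G$ be $j$-admissible, let the batch $\Pi$ be good, and let $\calT$ be empty or a spanning tree of $H$. We claim that $U=\Pi+\calT$ is $(j+1)$-admissible. Since $\Lap_U\succeq\frac12\Lap_H$, the graph $U$ is connected and $R_{\max}(U)\le2R_{\max}(G)$. Taking traces gives $\vol(\Pi)\le2\vol(H)$. If $\gamma_a$ joins $a$ to its parent in $\calT$, then
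\[
\frac1{\lambda(\gamma_a)}\le\frac1{K\,R_H(\gamma_a)}\le\frac{w_H(a)}{K}.
\]
So $\calT$ adds at most $2\vol(H)/K$ to the volume. By Lemma~\ref{lem:terminals}, $\vol(U)\le3\vol(H)\le12\vol(G)/k$. Thus $\Psi(U)\le24\Psi(G)/k$, as claimed.

Let $\xi_j$ be the largest error of \textsc{Sample}$(\cdot,j)$ on a $j$-admissible instance that can arise at depth $j$, with $\xi_D=0$. Compare such a call with an ideal call that uses true random walks and draws exactly from each $\mu_U$. For every nonempty $S$, Lemmas~\ref{lem:trial}, \ref{lem:chain} and~\ref{lem:lift} show that the ideal call has error at most
\[
n(4/K)^J+8n^2e^{-K/8}=O(n^{-c-1}).
\]
Couple the two calls one operation at a time. Except with negligible probability, $S$ has the hitting property, the walks of the two calls agree, and every batch is good. While this holds and the calls agree, each recursive instance is $(j+1)$-admissible. So each of the $J$ recursive calls causes a disagreement with probability at most $\xi_{j+1}$. Therefore $\xi_j\le J\xi_{j+1}+O(n^{-c-1})$. Since $J$ and $D$ are constants, $\xi_0=O(n^{-c-1})$.
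\end{proof}

\subsection{Numerical Precision}\label{sec:precision}
Suppose the weights of an instance lie in $[w_{\min},w_{\max}]$. A sampled excursion has at most $2L+1$ steps, so
\[
\frac1{w_{\max}}\le\lambda(\gamma)\le\frac{4K(2L+1)}{w_{\min}}\le\frac{n}{w_{\min}} .
\]
Hence all weights at depth $j\ge1$ are powers of two in $[n^{-j},n^{\beta}]$. Since $j\le D$, every number in the algorithm is a ratio of two $O(\log n)$-bit integers, and all sums and comparisons are exact.

Every random choice amounts to drawing a uniform integer from a range of size $n^{O(1)}$. For any constant $C$, this can be done with error $n^{-C}$ using $O(1)$ random words. The algorithm makes polynomially many choices, so for large $C$ they add $O(n^{-c-1})$ to the error.

\subsection{Putting It All Together}
\mainresult*
\begin{proof}
The error bound follows from Lemma~\ref{lem:correct} and Section~\ref{sec:precision}.

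An instance with $M$ edges creates instances with at most $4KM+N-1\le5KM$ edges. So every instance has at most $m(5K)^D=O(mn^{\eta})$ edges. Apart from its recursive calls, \textsc{Sample} tests connectivity, chooses $S$, generates $J$ batches, and runs \textsc{Lift}. The last of these needs one application of Lemma~\ref{lem:walks}, the subtree sizes of $\calT$, and a sort of $O(NL)$ steps. Each part takes $O(\log n)$ time. The number of processors and memory cells is
\[
O(MkL^4)=O(Mk^{53})=O(mn^{54\eta})=O(mn^{\eps}).
\]
The recursion has $O(J^D)=O(1)$ calls, so the total time is $O(\log n)$.
\end{proof}

\section{Reducing the Total Memory in MPC}
To prove Theorem~\ref{thm:mpc}, we run the chain of Section~\ref{sec:chain} on the input graph itself and use Theorem~\ref{thm:pram} only on sparse graphs. This requires upper bounds on effective resistances. We obtain them from the robust connectivity idea of Kapralov and Panigrahy \cite{KP12}, using a random partition of the kind analyzed by Mendel and Naor \cite{MN07}.

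\medskip\noindent\textbf{The experiment at scale $t$.} Let $h=\lceil\log_2n\rceil$.
\begin{enumerate}
\item Form $G_t$ by keeping each edge $e$ independently with probability $a_t(e)=\min\{1/2,\,t\,w(e)\}$.
\item Label the vertices by a uniformly random permutation, and choose $i\in\{1,\dots,h\}$ uniformly.
\item Repeat $i$ times: every vertex takes the least label among itself and its neighbors in $G_t$.
\end{enumerate}
For an edge $e$ of $G$, let $s_t(e)$ be the probability that its ends finish with the same label.

\begin{lemma}\label{lem:experiment}
Every edge satisfies $s_t(e)R_G(e)\le2ht$. The sum of $a_t(e)$ over the edges with $s_t(e)\le1/16$ is at most $8hn$.
\end{lemma}

\begin{proof}
Let $e=\{u,v\}$, and let $\phi$ be the electrical potential in $G$ with $\phi(u)=1$ and $\phi(v)=0$. Its energy $\phi^{\mathsf T}\Lap_G\phi$ is $1/R_G(e)$. Give every edge of $G_t$ weight $1/t$. The expected energy of $\phi$ in $G_t$ is then at most $1/R_G(e)$. If the labels of $u$ and $v$ agree, then $G_t$ has a path of at most $2h$ edges between them, so the energy is at least $1/(2ht)$. This proves the first claim.

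Now fix a graph $G_t$ that contains $e$, and let $B_i$ be its ball of radius $i$ around $u$. The labels of $u$ and $v$ agree if the least initial label of $B_{i+1}$ lies in $B_{i-1}$. By the inequality of arithmetic and geometric means, this has probability
\[
\frac1h\sum_{i=1}^h\frac{|B_{i-1}|}{|B_{i+1}|}\ge\Big(\frac{|B_0||B_1|}{|B_h||B_{h+1}|}\Big)^{1/h}\ge n^{-2/h}\ge\frac14 .
\]
Whenever a label decreases, mark one edge along which the new label arrived. At most $hn$ edges are marked, and deleting an unmarked edge from $G_t$ changes no label. Therefore
\[
\frac{a_t(e)}4\le\Pr[e\text{ is marked}]+a_t(e)\Pr[\text{the labels agree}\mid e\notin G_t].
\]
The conditional probability is at most $2s_t(e)$, since $a_t(e)\le1/2$. So if $s_t(e)\le1/16$, then $a_t(e)\le8\Pr[e\text{ is marked}]$. Summing over these edges proves the second claim.
\end{proof}

\mpcresult*
\begin{proof}
Let $t_0$ be $n^{-\beta}$ rounded down to a power of two. For each power of two $t\in[t_0,1]$, run $\Theta(\log n)$ independent experiments. We run all of them in parallel and draw the permutations by sorting random keys. One label update takes $O(1)$ rounds, so this takes $O(\log n)$ rounds and $O(m\log^2n)$ words.

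Say that $e$ \emph{passes} at scale $t$ if its labels agree in at least a $1/24$ fraction of the experiments. By the Chernoff bound, with probability $1-n^{-c-1}$ the following holds for all $e$ and $t$: passing implies $s_t(e)\ge1/32$, and not passing implies $s_t(e)\le1/16$. Assume that it does.

Let $t_e$ be the least scale at which $e$ passes or $t\,w(e)\ge1$. In both cases $R_G(e)\le64ht_e$, by Lemma~\ref{lem:experiment} and Fact~\ref{fact:electric}(a). We next bound $\sum_ew(e)t_e$. The edges with $t_e=t_0$ contribute at most $1$. Any other edge does not pass at $t=t_e/2$ and has $t\,w(e)<1$, so $w(e)t_e\le4a_t(e)$. By Lemma~\ref{lem:experiment}, each scale contributes at most $32hn$. Hence $\sum_ew(e)t_e=O(n\log^2n)$.

Apply Lemma~\ref{lem:chain} with $H=G$ and $K=n^{\eps/4}$, taking $\lambda(e)$ to be $64Kht_e$ rounded up to a power of two. Then
\[
q=\Big\lceil\sum_ew(e)\lambda(e)\Big\rceil=O(n^{1+\eps/4}\log^3n),
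\]
and we abort if $q$ exceeds this bound. A batch can be drawn in $O(1)$ rounds by sorting and prefix sums. A constant number of steps of the chain gives error $O(n^{-c-1})$.

Each step samples a spanning tree of a graph with at most $q+n$ edges. Its weights are powers of two in a polynomial range, so after scaling they are integers with a polynomial sum. We simulate Theorem~\ref{thm:pram} on this graph with parameters $\eps/2$ and $c+1$. This takes $O(\log n)$ rounds and $O((q+n)n^{\eps/2})=O(n^{1+\eps})$ words. The errors, including those of the random choices as in Section~\ref{sec:precision}, sum to $O(n^{-c-1})$.
\end{proof}

\section{Conclusion}
For graphs with polynomially bounded weights, a random spanning tree can be sampled to inverse polynomial error in $O(\log n)$ parallel time, at a cost of a factor $n^{\eps}$ in the number of processors. Under the one-versus-two-cycles conjecture, this determines the round complexity of the problem in strongly sublinear MPC.

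The step that avoids the covering walk is Lemma~\ref{lem:lift}. A random tree of the Schur complement, together with the walks that its edges represent and one fresh walk per eliminated vertex, determines a random tree of the whole graph. The lemma does not depend on a model of computation and may be useful in other settings. It remains open whether logarithmic time is possible with nearly linear work, or with $m^{1+\eps}$ work and no error.

\newpage
\section{Appendix: A Matching Conditional Lower Bound}\label{sec:lower}
The one-versus-two-cycles conjecture (see \cite{RVW18,YV18}) concerns MPC algorithms with $O(n^\delta)$ words per machine, for a constant $\delta<1$, and polynomially many machines. It states that they need $\Omega(\log n)$ rounds to distinguish, with probability at least $2/3$, one cycle of length $n$ from two cycles of length $n/2$.

\begin{proposition}
Under this conjecture, an MPC algorithm with these resources needs $\Omega(\log n)$ rounds to sample a spanning tree of a connected unweighted graph within total variation distance $1/10$ of uniform.
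\end{proposition}

\begin{proof}
Given an instance of the cycle problem, choose $10$ of its vertices independently and uniformly. Join each of them to a new vertex $x$ by its own path of $\ell=1000n$ edges. The new graph has $O(n)$ vertices. Run the sampler on it, stopping it if it exceeds its round or memory bound. Let $Y$ be the number of new paths that lie entirely in the output. Answer ``two cycles'' if and only if $Y\ge2$. This adds $O(1)$ rounds.

Suppose there are two cycles. With probability $1-2^{-9}$, both contain a chosen vertex. The graph is then connected, and every spanning tree has $Y\ge2$.

Suppose there is one cycle. Every spanning tree has $Y\ge1$, and it omits at most one edge of each new path. So each path acts as a single edge of weight $1/\ell$. By Fact~\ref{fact:electric}(a), the path at a chosen vertex $v$ lies entirely in a uniform spanning tree with probability $R(v,x)/\ell$. Split a unit flow from $v$ to $x$ equally among the ten paths, routing it along the cycle in one direction. Its energy is at most $\ell/10+n$, which bounds $R(v,x)$. Hence $\E Y\le1+10n/\ell=1.01$, and so $\Pr[Y\ge2]\le0.01$.

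After accounting for the error of the sampler, the answer is correct with probability at least $0.89$ in both cases.
\end{proof}

\end{document}
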